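# Screening Weak-Teacher Checkpoints along an Idealized RL Run: Tight Bounds and the Price of a Hard Gate

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference-time weak-to-strong transfer chooses among a weak teacher's checkpoints by scoring a frozen student steered by each of them. We determine the worst-case cost of this choice when $N$ checkpoints are equally spaced along an exact KL-regularized RL path with a binary verifier. The path length and steering strength are fixed. The cost depends on the *setback* $B\le H$, the teacher value that the student gives up during a response of $H$ tokens.

Suppose that $N$ and $B$ exceed suitable constants and that $\epsilon$ is small. Without a gate, finding an $\epsilon$-optimal checkpoint takes $\Theta(H\min\{N,\sqrt B\}/\epsilon^2)$ next-token queries. With the hard support gate of Yang et al. (2026), at any threshold up to $1/4$, it takes $\Theta(HN/\epsilon^2)$ queries for every $N\le 2^{cB}$. Replacing the threshold by a ramp of width $w\le1$ gives $\Theta(H\min\{N,\sqrt B/w\}/\epsilon^2)$ in the same range. The lower bounds allow arbitrary adaptive logit queries. They hold with four tokens and a student that is at least as accurate as every checkpoint from every prefix.

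## 1 Introduction

A small model's progress under reinforcement learning (RL) can be passed to a larger student through the log-ratio between a trained checkpoint and its base model (Feng et al., 2026; Yu et al., 2026). Yang et al. (2026) add this log-ratio to the frozen student's logits and use the resulting score to screen checkpoints before training. They also apply a support gate, which removes positive increments from tokens that both teachers consider unlikely.

Their procedure generates new responses for every checkpoint, so its cost grows with the number of candidates. Yet checkpoints from one run are closely related, and a response generated under one of them carries information about its neighbors. This raises the question of *how much cheaper screening can be made*.

We answer it for an idealized run in which the teacher improves monotonically at every prefix. Without the gate, the steered policies lie on a short curve in Hellinger distance, and the whole run can be screened at a cost independent of the number of checkpoints. With the gate, this can fail completely. A hard threshold compares the checkpoint with a value chosen by the prefix, so a single response can carry out a binary search for the checkpoint that generated it. The student's final answer can then depend on the outcome in an arbitrary way.

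Our contributions, for fixed run length and steering strength, are:

- **A tight lower bound for gated screening.** Under the hard gate, treating the checkpoints as unrelated candidates is optimal up to a constant, for up to $2^{cB}$ checkpoints.
- **An optimal algorithm for continuous guidance.** Without the gate, $O(\sqrt{1+B}/\epsilon^2)$ rollouts suffice, whatever the response length and the number of checkpoints. We obtain matching bounds for a ramp that interpolates between the two behaviors.
- **Arbitrary score curves from an ideal teacher.** Over the second half of the run, the steered scores can approximate any prescribed sequence. Response length $O(\log N)$ suffices with the hard gate. Without it, length of order $N^2$ is sufficient and necessary.

## 2 Related Work

**Weak-to-Strong Guidance and Teacher Selection.** Logit arithmetic with a pair of small models appears in DExperts, emulated fine-tuning, and proxy-tuning (Liu et al., 2021; Mitchell et al., 2024; Liu et al., 2024). Waypoint-OPD uses an intermediate checkpoint to gate the transferred shift (Hou et al., 2026). Ge et al. (2026) show that a more accurate teacher need not improve a student on each problem. Li and Cai (2026) prove lower bounds for choosing weak supervisors under squared loss. The closest work is Yang et al. (2026), who introduce the screening procedure and the gate but measure the cost only empirically. We know of no earlier query bounds for this task.

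**Best-Arm Identification and Shared Samples.** Selecting among $N$ unrelated arms takes $\Theta(N/\epsilon^2)$ samples (Mannor and Tsitsiklis, 2004; Even-Dar et al., 2006). For a Lipschitz family, evaluating a grid costs order $\epsilon^{-3}$ (cf. Kleinberg, 2004). Importance sampling lets policies share observations, with guarantees that depend on their overlap (Papini et al., 2019; Eldowa et al., 2024). Our algorithm combines median elimination with the balance heuristic (Veach and Guibas, 1995) and multilevel Monte Carlo (Heinrich, 2001). Our contribution is to determine how much overlap steered policies must have, and to show that no other use of the logits does better.

**Thresholds and Noisy Search.** Discontinuities can hide a good parameter in a tiny interval, as is known in data-driven algorithm design (Gupta and Roughgarden, 2017; Balcan et al., 2018). Feige et al. (1994) perform binary search with noisy comparisons in logarithmically many steps. We embed their search in the tokens of one response, using the support gate as the comparator.

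## 3 Preliminaries

**An Idealized RL Run.** A prompt $x$ is followed by a response $y$ of $H$ tokens, and a verifier returns $R(x,y)\in\{0,1\}$. Prefixes include the prompt and are written $s_0,\ldots,s_H$. The base teacher $\rho_0$ has full support, and $v(s)$ is its success probability from prefix $s$. The run is
$$\rho_t(y\mid x)\propto\rho_0(y\mid x)\,e^{tR(x,y)},\qquad 0\le t\le T.$$
This is the optimum of KL-regularized RL with coefficient $1/t$. It is also the path of exact mirror ascent on response distributions; see Mroueh (2025) for a related description of GRPO. The checkpoints are $t_i=iT/N$ for $i=1,\ldots,N$.

Summing over continuations gives the standard value form of the log-ratio (cf. Rafailov et al., 2024):
$$\Delta_t(s,a)=\log\frac{\rho_t(a\mid s)}{\rho_0(a\mid s)}=\log\frac{h_t(sa)}{h_t(s)},\qquad h_t=1+(e^t-1)v. \tag{1}$$
Checkpoint $t$ succeeds from $s$ with probability $e^tv(s)/h_t(s)$, which is nondecreasing in $t$.

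**Gated Steering.** Given a student $\pi_0$, strength $\lambda>0$, threshold $\tau$, and gate $\gamma:\mathbb R\to[0,1]$, define
$$q_t(a\mid s)\propto\pi_0(a\mid s)e^{\lambda\widetilde\Delta_t(s,a)},\qquad
\widetilde\Delta_t=\min\{\Delta_t,0\}+\gamma\Big(\log\frac{\rho_t(a\mid s)}{\tau}\Big)\max\{\Delta_t,0\}. \tag{2}$$
Ungated steering has $\gamma\equiv1$. The *hard gate* $\gamma(z)=\mathbf 1\{z\ge0\}$ is exactly that of Yang et al., since $\rho_t(a\mid s)$ is the larger teacher probability whenever $\Delta_t>0$.

We write $q_i=q_{t_i}$, viewed as a distribution on $(x,y)$, and $J(i)=\mathbb E_{q_i}R$. At each prefix, the values $\widetilde\Delta_t(s,a)$ lie in an interval of length $T$ containing zero. Hence steering changes each token probability by a factor of at most $e^{\lambda T}$.

**Setback.** The student's setback at a prefix is the expected loss of teacher value in its next step, when that loss is positive:
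$$r(s)=\Big(v(s)-\sum_a\pi_0(a\mid s)v(sa)\Big)_+.$$
An instance has *setback at most $B$* if $\mathbb E_{q_i}\sum_{k<H}r(s_k)\le B$ for every $i$. Every instance has setback at most $H$. An instance is *weak-to-strong* if, from every prefix, the student succeeds with at least the probability of every checkpoint.

**Screening.** A *query* names any prefix and returns the next-token distributions of the student, the base teacher, and all checkpoints. A query to a complete response returns $R$. Sampling prompts is free.

Let $n^\star$ be the least number of queries with which a randomized adaptive procedure, given all the parameters, returns $i$ satisfying $J(i)\ge\max_jJ(j)-\epsilon$. It must do so with probability at least $2/3$ on every instance with setback at most $B$.

## 4 Method

### 4.1 Replacing the Threshold by a Ramp

For $0<w\le1$, the *ramp of width $w$* is
$$\gamma(z)=\min\{1,(1+z/w)_+\}.$$
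It agrees with the hard gate except when the checkpoint's token probability lies between $\tau e^{-w}$ and $\tau$. We identify $w=0$ with the hard gate and set $\sqrt B/0=\infty$. **Ungated steering is assigned $w=1$ in all bounds and definitions below.**

### 4.2 Sharing Rollouts across Checkpoints

Let $\mathrm{Hel}^2(q,q')=\sum(\sqrt q-\sqrt{q'})^2$. To estimate the difference of two scores, draw a rollout from $(q+q')/2$ and record
$$X=2R\,\frac{q(x,y)-q'(x,y)}{q(x,y)+q'(x,y)}. \tag{3}$$
The prompt probability cancels, so $X$ is computable from the logits along the rollout. Its mean is $\mathbb E_qR-\mathbb E_{q'}R$, and
$$\mathbb EX^2\le2\sum\frac{(q-q')^2}{q+q'}\le4\,\mathrm{Hel}^2(q,q'). \tag{4}$$
Nearby policies can therefore be compared cheaply.

> **Algorithm 1: Multilevel screening**
>
> **Input:** accuracy $\epsilon$; positions $p_i\ge0$ with $\mathrm{Hel}(q_i,q_j)\le|p_i-p_j|$.
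>
> 1. Group the checkpoints into cells by $\lfloor p_i\rfloor$.
> 2. For $u=0,1,\ldots$, while several cells remain, run Estimate$\big(\frac{\epsilon}{20}(\frac45)^u,\,2^{-u}/50\big)$ on each. Rank the cells by their largest estimate and keep the better half, rounded up.
> 3. Run Estimate$(\epsilon/4,1/10)$ on the last cell. Return the checkpoint with the largest estimate.
>
> **Estimate$(\eta,\delta)$:** For $0\le k\le k^\star=\lceil\log_2(2/\eta)\rceil$, let $i^{(k)}$ be the first checkpoint in the half-open dyadic interval of length $2^{-k}$ containing $p_i$. At level $0$, estimate $J(i^{(0)})$ directly. At level $k\ge1$, estimate each distinct difference $J(i^{(k)})-J(i^{(k-1)})$ using (3). Use median of means, with accuracy $\frac{\eta}{10}(\frac45)^k$ and failure probability $\delta4^{-k}/2$. Sum over levels to estimate $J(i)$.

### 4.3 An Instance That Reads Out the Checkpoint

The vocabulary is $\{0,1,\mathsf W,\mathsf L\}$. A response is correct exactly when it contains a nonbinary token and the first such token is $\mathsf W$. After a nonbinary token, both models are uniform.

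Fix $\tau\le1/4$ and $0<\alpha'\le\alpha\le e^{-T}/8$. A response consists of $d$ read–reset pairs, $\ell$ pointer steps, one decision, and one last token, so $H=2d+\ell+2$. At a binary prefix $s$, the models are as follows.

| Next step | $v(s)$ | $v(s0),\ v(s1)$ | $\rho_0(0\mid s),\ \rho_0(1\mid s)$ | Student |
|---|---|---|---|---|
| Read | $\alpha$ | $\alpha,\ 2\alpha$ | $\frac14,\ \tau e^{-\zeta(s)}$ | uniform on $\{0,1\}$ |
| Reset | $\alpha$ or $2\alpha$ | $\alpha,\ \alpha$ | $\frac14,\ \frac14$ | token $0$ |
| Pointer | $\alpha$ | $\alpha,\ \alpha$ | $\frac14,\ \frac14$ | a bit assigned to $s$ |
| Decision | $\alpha$ | $\alpha',\ \alpha'$ | $\frac14,\ \frac14$ | $1$ with probability $f(s)$, else $0$ |
| Last | $\alpha'$ | $0,\ 0$ | $\frac14,\ \frac14$ | $\mathsf W$ after decision $1$, else $\rho_T(\cdot\mid s)$ |

Here $\zeta(s)\in[0,\log2]$ is a function of the earlier read outcomes. The teacher gives $\mathsf W$ the probability
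$$v(s)-\sum_{a\in\{0,1\}}\rho_0(a\mid s)v(sa)\in[v(s)/4,\ v(s)],$$
and gives $\mathsf L$ the remainder, which is at least $1/4$. Backward induction confirms that $v$ is its success probability.

A *block* consists of a prompt, a binary string of length $2d$, and all their extensions. Following the pointers in a block leads to one decision prefix, which we call *live*. The reads will identify the checkpoint, the decision will convert that identity into a score, and the pointers will make each informative observation cost $\Omega(H)$ queries.

## 5 Theoretical Results

**Theorem 1 (Cost of screening).** *Fix $T,\lambda>0$. There are constants $c,C,B_0>0$, depending only on $T$ and $\lambda$, with the following property. For every $0<\tau\le1/4$, $w\in[0,1]$, $N\ge16$, $B_0\le B\le H$, and $0<\epsilon\le1/80$,*
$$c\,\frac{H}{\epsilon^2}\min\Big\{N,\ \frac{\sqrt B}{w},\ 2^{cB}\Big\}\ \le\ n^\star\ \le\ C\,\frac{H}{\epsilon^2}\min\Big\{N,\ \frac{\sqrt B}{w}\Big\}.$$
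*The same holds for ungated steering. The lower bound holds on weak-to-strong instances with four tokens and $O(\epsilon^{-2}\log N)$ equally likely prompts. Algorithm 1 attains the upper bound and reads at most two checkpoints per query.*

**Remark (The price of the gate).** The bounds match whenever $N\le2^{cB}$. For ungated steering or a fixed positive ramp width, they match for all $N$. Taking $B=H$ and constant $\epsilon$, screening an arbitrarily dense run costs $\Theta(H^{3/2})$ queries without the gate and at least $2^{\Omega(H)}$ with it.

**Theorem 2 (Arbitrary score curves).** *Fix $T,\lambda>0$ and $\tau,\delta\in(0,1/4]$. There is a constant $C_\delta$, depending also on $T$ and $\lambda$, with the following property. Let $N\ge2$, and prescribe $f_i\in[\delta,1]$ for each $i\ge N/2$. Suppose that either the gate is hard and $H\ge C_\delta\log N$, or steering is ungated and $H\ge C_\delta N^2$. Then some weak-to-strong instance with one prompt and four tokens satisfies*
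$$|J(i)-f_i|\le\delta\qquad\text{for all }i\ge N/2.$$
*Conversely, ungated steering always satisfies $|J(i+1)-J(i)|=O(\sqrt H/N)$.*

**Remark (Source of the irregularity).** Normalizing the guidance over whole responses would give a policy proportional to $\pi_0e^{\lambda tR}$, whose score is monotone in $t$. The curves in Theorem 2 arise from normalizing and gating token by token.

**Proposition 3 (Small setback).**

*(a) If steering is ungated, $\lambda=1$, and $r(s)=0$ at every prefix, then $J$ is nondecreasing.*

*(b) For every gate in Theorem 1, every $B\ge0$, and $0<\epsilon<1$, we have $n^\star\le H\exp\big(C(1+B)/\epsilon\big)\log(2N)$, where $C$ depends only on $T$ and $\lambda$.*

Part (a) gives a case where no screening is needed. Part (b) shows that an exponential cap such as $2^{cB}$ must appear in the lower bound. Appendix A contains the proofs and extends the lower bound to trained students with one-hot features.

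## 6 Conclusion

Along an idealized RL run, the worst-case cost of screening depends sharply on whether the guidance is continuous. Under a hard gate, sharing work across up to $2^{cB}$ checkpoints saves at most a constant factor. A ramp of constant width brings the cost down to $O(\sqrt{1+B}/\epsilon^2)$ rollouts.

These are worst-case results, with constants that depend on $T$ and $\lambda$. We report no experiments and do not claim that the hard instances occur in practice. The ramp also changes the policies being scored, and we do not compare its best score with that of the hard gate.

## A Proofs for the Theoretical Results

We state a general guarantee for Algorithm 1 and four lemmas, deduce the main theorems, and then prove the supporting statements. Constants depend on $T$ and $\lambda$. In the construction they may also depend on $\alpha$, but never on $\alpha'$. We use $\mathrm{TV}\le\mathrm{Hel}\le\sqrt{D_{\rm KL}}$ throughout.

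### A.1 Quantitative Screening Statement

**Proposition A.1 (Screening by Hellinger length).** *For any $N$ policies with valid positions $p_i\in[0,L]$ and any $0<\epsilon<1$, Algorithm 1 returns an $\epsilon$-optimal policy with probability at least $2/3$. It uses $O(\min\{N,1+L\}/\epsilon^2)$ rollouts, each scored under at most two policies.*

This statement does not require an idealized run.

### A.2 Supporting Lemmas

The first lemma bounds the speed of the steered path. The other three concern the instance of Section 4.3.

**Lemma A.2 (Speed of the steered path).** *If the setback is at most $B$, then $D_{\rm KL}(q_i\|\pi_0)\le C(1+B)$. If also $w>0$, then*
$$D_{\rm KL}(q_i\|q_j)\le C(1+B)(t_i-t_j)^2/w^2.$$

For the instance, let $\sigma$ be the logistic function and put
$$\xi_i=\log\frac{1+2\alpha(e^{t_i}-1)}{1+\alpha(e^{t_i}-1)}.$$

**Lemma A.3 (Properties of the instance).** *Suppose $f(s)\ge2\alpha e^T$ at every decision prefix.*

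1. *The instance is weak-to-strong and has setback at most $\alpha(d+1)$.*
2. *Under $q_i$, a read with parameter $\zeta$ returns $1$ with conditional probability $\sigma\big(\lambda\xi_i\gamma(\xi_i-\zeta)\big)$.*
3. *After the reads, $q_i$ reaches the live decision prefix $s$ of its block. It then succeeds with probability in $[f(s),\,f(s)+e^{(1+\lambda)T}\alpha']$.*
4. *We have $\xi_{i+1}-\xi_i\ge\alpha T/(2N)$. For $i\ge N/2$, we have $\alpha T/4\le\xi_i\le\log2$.*

For an integer $m\ge1$, call a set $S\subseteq\{i:i\ge N/2\}$ *$m$-readable* if three conditions hold:

- $|S|\le2^m$;
- the points $\xi_i$, $i\in S$, are at least $w/\sqrt m$ apart;
- these points split into clusters of diameter at most $w$, with distinct clusters more than $w$ apart.

**Lemma A.4 (Decoding the checkpoint).** *For every $\delta\in(0,1)$ and every nonempty $m$-readable set $S$, there are $d=O_\delta(m)$, a choice of $\zeta(\cdot)$, and a function $\hat\imath\in S$ of the read outcomes such that*
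$$q_i(\hat\imath=i)\ge1-\delta\qquad\text{for all }i\in S.$$
*Moreover, an $m$-readable set exists with*
$$|S|\ge\min\Big\{\frac N8,\ \frac{\alpha T\sqrt m}{16w},\ 2^m\Big\}.$$

**Lemma A.5 (Cost of reaching live decisions).** *Let $\ell\ge1$. Suppose the pointers are independent fair bits, independent of $f$. A procedure making at most $n$ queries then queries at most $4n/\ell$ distinct live decision prefixes in expectation.*

### A.3 Proofs of the Main Theorems

*Proof of Theorem 1.*

**Upper bound.** For $w>0$, Lemma A.2 makes $p_i=\sqrt{C(1+B)}\,t_i/w$ valid positions. For $w=0$, use $p_i=2i$, which is valid because $\mathrm{Hel}\le\sqrt2$. Apply Proposition A.1. Each rollout takes $H+1$ queries.

**Parameters of the lower bound.** Set $\alpha=e^{-T}/16$, and choose $\alpha'\le\alpha$ with $e^{(1+\lambda)T}\alpha'\le\epsilon/4$. Apply Lemma A.4 with $\delta=1/4$ and $m=\lfloor c'B\rfloor$. Choose $c'$ small and $B_0$ large enough that $2d+2\le B/2$ and $K=|S|\ge2$. Then
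$$\ell=H-2d-2\ge H/2,\qquad K\ge c\min\{N,\sqrt B/w,2^{cB}\}.$$
Label each block by the value of $\hat\imath$ on its reads. Let $Q_i(j)=q_i(\hat\imath=j)$. These numbers do not depend on the pointers or on $f$, and $Q_j(j)\ge3/4$ for $j\in S$.

**A family of random instances.** Use $M$ equally likely prompts, and draw all pointers as independent fair bits. Given the pointers, independently draw $f(s)\in\{1/4,3/4\}$ at every decision prefix, under one of the following laws.

- Under $\mathbb P_0$, both values are equally likely everywhere.
- Under $\mathbb P_j$, for $j\in S$, the value $3/4$ has probability $1/2+20\epsilon$ at the live prefixes of blocks labeled $j$. Elsewhere both values are equally likely.

By Lemma A.3, every resulting instance is weak-to-strong and has setback at most $B$.

**A good checkpoint identifies $j$.** Under $\mathbb P_j$, the prompts contribute independently to each score. The $q_i$-average of $f$ on one prompt has mean $1/2+10\epsilon Q_i(j)$. Take $M$ to be a sufficiently large multiple of $\epsilon^{-2}\log N$. Hoeffding's inequality, a union bound, and Lemma A.3(3) give, with probability at least $0.99$,
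$$\big|J(i)-\tfrac12-10\epsilon Q_i(j)\big|\le\epsilon/2\qquad\text{for all }i.$$
On this event, every $\epsilon$-optimal $i$ satisfies $10\epsilon Q_i(j)\ge7.5\epsilon-2\epsilon$, so $Q_i(j)\ge0.55$.

Consider a correct procedure with $n$ queries and output $I$. The events $E_j=\{Q_I(j)>1/2\}$ are disjoint, because $\sum_jQ_i(j)=1$. They satisfy $\mathbb P_j(E_j)\ge2/3-0.01\ge0.65$.

**Information bound.** Let $n_j$ count the distinct live decision prefixes labeled $j$ that the procedure queries. Condition on the pointers and on the procedure's random seed, which have the same law under $\mathbb P_0$ and $\mathbb P_j$. Only a first query to one of these prefixes has a different conditional law under the two measures. Since $20\epsilon\le1/4$, its KL divergence is
$$-\tfrac12\log(1-1600\epsilon^2)\le1100\epsilon^2.$$
The chain rule and Pinsker's inequality give
$$\mathbb P_j(E_j)\le\mathbb P_0(E_j)+\sqrt{550\,\epsilon^2\,\mathbb E_0n_j}.$$
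Lemma A.5 gives $\sum_j\mathbb E_0n_j\le4n/\ell$. Averaging over $j$ and using Jensen's inequality yields
$$0.65\le\frac1K+\sqrt{\frac{2200\,\epsilon^2n}{\ell K}}.$$
As $K\ge2$, we obtain $n=\Omega(\ell K/\epsilon^2)$, which is the claimed bound. $\square$

*Proof of Theorem 2.* Set $\alpha=\delta e^{-T}/2$, and choose $\alpha'\le\alpha$ with $e^{(1+\lambda)T}\alpha'\le\delta/2$. Let $S=\{i:i\ge N/2\}$.

Under the hard gate, $S$ is $\lceil\log_2N\rceil$-readable, with singleton clusters. Without a gate, Lemma A.3(4) shows that it is $m$-readable for some $m=O_\delta(N^2)$, with one cluster.

Apply Lemma A.4 with error $\delta/2$, and fill the remaining length with pointer steps. Set $f(s)=f_{\hat\imath}$ at every decision prefix. Lemma A.3 shows that the instance is weak-to-strong and that $|J(i)-f_i|\le\delta/2+\delta/2$ on $S$.

The converse is Lemma A.2 with $B=H$. $\square$

### A.4 Proofs of the Supporting Statements

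*Proof of Proposition A.1.* For a variable of variance at most $\varsigma^2$, median of means attains accuracy $\eta$ with failure probability $\delta$ from $O((1+\varsigma^2/\eta^2)\log(2/\delta))$ samples (Lugosi and Mendelson, 2019).

**One cell.** Level $k$ of Estimate has at most $2^k$ quantities to estimate. Each has variance $O(4^{-k})$, by (4) for $k\ge1$ and because $R\in\{0,1\}$ for $k=0$.

The failure probabilities sum to at most $\delta$, and the accuracies sum to at most $\eta/2$. Also $|J(i)-J(i^{(k^\star)})|\le2^{-k^\star}\le\eta/2$. Thus all scores in the cell are estimated within $\eta$, with probability at least $1-\delta$. The number of rollouts is of order
$$\sum_{k\le k^\star}2^k\Big(1+\eta^{-2}\big(\tfrac{25}{64}\big)^k\Big)\big(k+\log(2/\delta)\big)=O\big(\eta^{-2}\log(2/\delta)\big).$$

**Elimination.** Define a cell's value as its largest true score. Write $(\eta_u,\delta_u)$ for the parameters of round $u$.

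The estimate for the best surviving cell fails with probability at most $\delta_u$. By Markov's inequality, at least half of the cells' estimates fail with probability at most $2\delta_u$. Outside these events, either the best cell is kept, or some accurately estimated cell is kept in preference to it. In both cases the best surviving value falls by at most $2\eta_u$.

The total loss is at most $\sum_u2\eta_u\le\epsilon/2$, with failure probability at most $\sum_u3\delta_u\le0.12$. Step 3 adds loss $\epsilon/2$ and failure probability $0.1$.

Initially there are $K\le\min\{N,1+L\}$ cells, and round $u$ has at most $2K/2^u$. The total cost is therefore of order
$$K\epsilon^{-2}\sum_{u\ge0}(25/32)^u(u+1)=O(K/\epsilon^2).\qquad\square$$

*Proof of Lemma A.2.* Write $b(s,a)=v(sa)-v(s)$.

**Quadratic variation.** The gated signal is zero or has the sign of $b$, so $(e^{\lambda\widetilde\Delta_t}-1)b\ge0$. The normalizing constant $Z(s)$ in (2) is at least $e^{-\lambda T}$. Hence
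$$\mathbb E_{a\sim q_i(\cdot\mid s)}b\ \ge\ Z(s)^{-1}\,\mathbb E_{a\sim\pi_0(\cdot\mid s)}b\ \ge\ -e^{\lambda T}r(s).$$
Sum the identity $v(sa)^2-v(s)^2=b^2+2v(s)b$ along a response. Since $0\le v\le1$,
$$\mathbb E_{q_i}\sum_{k<H}\big(v(s_{k+1})-v(s_k)\big)^2\le1+2e^{\lambda T}B. \tag{5}$$

**One token.** The derivative $\partial_t\log h_t=e^tv/(1+(e^t-1)v)$ is $e^T$-Lipschitz in $v\in[0,1]$. By (1),
$$|\Delta_t-\Delta_{t'}|\le e^T|t-t'|\,|b|. \tag{6}$$
For fixed $(s,a)$ and $w>0$, the map $\Delta\mapsto\widetilde\Delta$ is $(1+T/w)$-Lipschitz on $[-T,T]$. Thus $g=\lambda(\widetilde\Delta_{t_j}-\widetilde\Delta_{t_i})$ satisfies $|g|\le C|t_i-t_j||b|/w$ and $|g|\le2\lambda T$. With expectations over $a\sim q_i(\cdot\mid s)$,
$$D_{\rm KL}\big(q_i(\cdot\mid s)\,\|\,q_j(\cdot\mid s)\big)=\log\mathbb Ee^g-\mathbb Eg\le\mathbb E[e^g-1-g]\le\tfrac12e^{2\lambda T}\,\mathbb Eg^2.$$
The chain rule and (5) give the second claim.

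For the first claim, repeat this calculation with $g=-\lambda\widetilde\Delta_{t_i}$. For every gate, $|\widetilde\Delta_t|\le|\Delta_t|\le Te^T|b|$, by (6) with $t'=0$. $\square$

*Proof of Lemma A.3.*

(1) From any binary prefix up to and including the decision, the student succeeds with probability at least $\min f\ge2\alpha e^T$. Every checkpoint succeeds with probability at most $e^Tv\le2\alpha e^T$. At the last step, the student either wins surely or copies the best checkpoint $\rho_T$. After a nonbinary token, the verdict is fixed.

Only the $d$ resets and the decision can have positive setback, and each contributes at most $\alpha$. So the setback bound holds along every response.

(2) At a read, token $0$ has $\Delta=0$ and token $1$ has $\Delta=\xi_i$. Checkpoint $i$ gives token $1$ probability $\tau e^{\xi_i-\zeta}$. Substitute these values into (2).

(3) Steering does not alter a deterministic step. At the decision, both tokens have the same nonpositive $\Delta$, so steering does not alter that step either. Decision $1$ leads to success. After decision $0$, the student succeeds with probability at most $e^T\alpha'$, and steering multiplies this by at most $e^{\lambda T}$.

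(4) As a function of $t$, $\xi$ vanishes at zero, is at most $\log2$, and has derivative
$$\frac{\alpha e^t}{(1+2\alpha(e^t-1))(1+\alpha(e^t-1))}\ge\frac\alpha2.\qquad\square$$

*Proof of Lemma A.4.* Let the true checkpoint be $i\in S$. Without a gate there is only one cluster, since $\xi_i\le\log2<1$.

**Comparisons.** To test whether $\xi_i$ lies in a given cluster or a later one, take $\zeta$ to be that cluster's smallest point. If it does, the gate is open, and a read returns $1$ with probability at least $\sigma(\lambda\alpha T/4)>1/2$. Otherwise $\xi_i<\zeta-w$, so the probability is exactly $1/2$. A constant number of reads therefore performs the comparison with conditional error at most $1/30$.

**Finding the cluster.** We use the backtracking search of Feige et al. (1994). Arrange the clusters as the leaves of a binary search tree of height at most $m$, and extend each leaf into an infinite chain. Start at the root.

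In each round, use at most two comparisons to test whether the current node's range contains the true cluster. If not, move to the parent. Otherwise move to the child indicated by one more comparison, or down the chain.

With conditional probability at least $0.9$, a round has no errors and moves one edge toward the far end of the correct chain. Every round moves at most one edge. Run $n_1=\lceil\max\{2m,50\log(2/\delta)\}\rceil$ rounds. By Hoeffding's inequality, at least $0.8n_1$ are error-free, except with probability $\delta/2$. The net progress is then at least $0.6n_1\ge m$, which places the walk on the correct chain.

**Finding the point.** If the cluster has several points, then $w>0$. Take $\zeta$ to be its largest point. On this cluster, the log-odds of a read are $\lambda\xi(1+(\xi-\zeta)/w)$ under the ramp and $\lambda\xi$ without a gate. In both cases they lie in $[0,\lambda\log2]$ and have slope at least $c/w$ in $\xi$.

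The read probabilities of distinct points therefore differ by at least $c/\sqrt m$. Make $O(m/\delta)$ reads and choose the point whose probability is nearest to the empirical frequency. Chebyshev's inequality bounds the error by $\delta/2$.

Pad all branches to the same number of reads, and define $\hat\imath$ arbitrarily wherever the procedure leaves it undefined.

**A large readable set.** Among the checkpoints with $i\ge N/2$, keep every $k$-th, where
$$k=\max\Big\{1,\Big\lceil\frac{2wN}{\alpha T\sqrt m}\Big\rceil\Big\}.$$
By Lemma A.3(4), the kept points are at least $w/\sqrt m$ apart. Their number is at least $N/(2k)\ge\frac14\min\{N,\alpha T\sqrt m/(2w)\}$.

If $w>0$, divide the line into half-open intervals of length $w$. Keep the points in the even intervals or those in the odd intervals, whichever are more numerous. This gives the required clusters and loses at most half of the points. Finally, discard points until at most $2^m$ remain. $\square$

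*Proof of Lemma A.5.* At most $2n/\ell$ blocks receive more than $\ell/2$ queries, and each contains one live decision prefix.

In any other block, consider a query to a decision prefix. At least $\ell/2$ of the pointers on its path have not been queried. These pointers are fair bits independent of everything observed so far.

More precisely, any query to a decision prefix made after at most $\ell/2$ earlier queries in its block is live with conditional probability at most $2^{-\ell/2}$. Summing over queries bounds the expected total by $2n/\ell+n2^{-\ell/2}\le4n/\ell$. $\square$

### A.5 Small Setback

*Proof of Proposition 3.*

(a) Put $\bar v(s)=\sum_a\pi_0(a\mid s)v(sa)$, so $\bar v\ge v$. An incorrect response has $h_t(s_H)=1$. Multiplying its token probabilities gives
$$q_t(y\mid x)=\frac{\pi_0(y\mid x)}{h_t(s_0)}\prod_{k<H}\frac{1+(e^t-1)v(s_k)}{1+(e^t-1)\bar v(s_k)}.$$
Every factor is nonincreasing in $t$. So is the total probability of failure.

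(b) Let $\kappa=C(1+B)$ be the bound in Lemma A.2. Since $\mathbb E_{q_i}(\log(\pi_0/q_i))_+\le\mathbb E_{q_i}[\pi_0/q_i]\le1$, we have $\mathbb E_{q_i}(\log(q_i/\pi_0))_+\le\kappa+1$. For $\Gamma=\exp(4(\kappa+1)/\epsilon)$, Markov's inequality gives $q_i(q_i/\pi_0>\Gamma)\le\epsilon/4$.

Draw rollouts from the unsteered student and estimate $J(i)$ by the mean of $R\min\{q_i/\pi_0,\Gamma\}$. The bias is at most $\epsilon/4$. By Hoeffding's inequality, $O(\Gamma^2\epsilon^{-2}\log(2N))$ rollouts make all $N$ sampling errors at most $\epsilon/4$ with probability $2/3$. Return the largest estimate. $\square$

### A.6 Finite Logits and Trained Students

The zero probabilities in Section 4.3 can be removed from the lower bound of Theorem 1. Replace the student at every prefix by $(1-\eta)\pi_0+\eta\rho_T$, for small $\eta>0$. The new query answers determine the old ones and conversely, and all scores converge uniformly as $\eta\to0$. The margin between $0.55$ and $1/2$ in the proof absorbs this change.

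The instance remains weak-to-strong. Up to the decision, the student succeeds with probability at least $1/4-H\eta$, while every checkpoint succeeds with probability at most $1/8$. At the last step, the student still does at least as well as $\rho_T$. The setback at each prefix does not increase, because $\sum_a\rho_T(a\mid s)v(sa)\ge v(s)$.

Now give the student one-hot prefix features and fixed positive prefix weights. The coverage condition of Yang et al. (2026) then holds for every checkpoint, gated or not. Their Theorem 1, applied to the signal $\widetilde\Delta_{t_i}$, states that gradient descent on the state-wise reverse KL converges to $q_i$ for sufficiently small step sizes. Our lower bound therefore also applies to selecting the checkpoint whose distilled student is best, even though the inference-time score predicts that student's limit exactly.
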